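# On the Optimality of Symbolwise Direct Shaping: Wear Versus Error Propagation for Rate-1 Codes on Symmetric Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rate-1 shaping code for flash memory is a bijection on length-$n$ sequences that lowers the average programming cost of structured data. Liu and Siegel showed that direct shaping codes, which relabel the input according to frequency, generally miss the minimum cost and can propagate read errors. We determine the minimum cost achievable without increasing the error rate. The source is a stationary Markov source with positive transition probabilities, and the memory is a $q$-ary symmetric channel with fixed error probability $0<\rho<1-1/q$. If a rate-1 code of any length and complexity has decoded symbol error rate $\rho+\eta$, then it improves on the cost of symbolwise direct shaping by at most $O(\sqrt\eta)$, and by at most $O(\eta)$ if the optimal relabeling has no ties. These orders are attained whenever any improvement is possible. The proof rests on a stability theorem, uniform in $n$: on noisy reads, the decoder agrees with a codeword-dependent Hamming isometry on all but an expected $O(\eta n)$ symbols. We also construct an adaptive direct shaping code that knows neither the source nor $\rho$, and whose encoder and decoder use different dictionaries on an expected $O(\log^4 n)$ words.

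## I. Introduction

The lifetime of a NAND flash memory is limited by the wear that its cells accumulate, and the wear caused by one write depends on the level written. Assigning a *cost* to each level turns wear reduction into a coding problem, and codes designed for it are called *shaping codes*. When the data are structured, the cost can be lowered with no increase in length. Such rate-1 codes are attractive because a page of data still occupies exactly one page.

In [9], Jagmohan et al. introduced endurance codes, which give up rate to lower the cost of uniform data. In [18], Sharon et al. introduced rate-1 *direct shaping codes*, which count the input words and assign the cheapest codewords to the most frequent ones. In [12], Liu et al. found the minimum cost at each rate for an i.i.d. source on a noiseless device.

In [13], Liu and Siegel identified two weaknesses of direct shaping. First, its cost exceeds the minimum unless the source has a special exponential form. Second, read errors can leave the decoder with the wrong dictionary. They showed that this becomes unlikely if the word probabilities are well separated and a long initial segment is read correctly.

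Other shaping methods also propagate errors. Block distribution matchers confine the damage to one block [2], [17]. In the related setting of compression, Montanari and Mossel [15] constructed encoders whose output changes little when the input changes little. These works leave open how much shaping is possible when the error rate is not allowed to grow. To our knowledge, the only lower bound available for that question is the unconstrained minimum cost of [12].

In this paper, we answer the question for bijective codes, Markov sources with positive transition probabilities, and a fixed symmetric channel. The answer is the cost $C_{\rm dir}$ of direct shaping applied symbol by symbol. Long blocks, unlimited computation and knowledge of the source memory give no further gain. More precisely, suppose that some rate-1 code beats $C_{\rm dir}$, and let $C^*(\eta)$ be the least cost when the decoded error rate may exceed the raw error rate by $\eta$. Then, as $\eta\to0$,

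$$
C_{\rm dir}-C^*(\eta)=\begin{cases}\Theta(\eta)&\text{if the optimal relabeling has no tie,}\\ \Theta(\sqrt\eta)&\text{if it has a tie.}\end{cases}
$$

The closest mathematical precedents are Marton's work on isomorphisms of memoryless correlated sources [14] and the results on secure non-interactive simulation in [1], [11]. They concern transformations between two given i.i.d. pairs. Here the distribution of the written sequence is chosen by the code and need not have any product structure. Our stability theorem also resembles the theorem of Friedgut, Kalai and Naor [6], in that a small defect forces a function to be nearly a dictator with a proportional error.

In Section II we describe the model. In Section III we construct a self-synchronizing direct shaping code that needs no protected initial segment. In Section IV we prove that a decoder with little error propagation is close to an isometry. In Section V we derive the trade-off stated above.

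## II. Rate-1 Shaping Codes on a Noisy Device

### A. Source, Channel and Code

Let $\mathcal A=\mathbb Z_q$ with $q\ge2$, and let $c:\mathcal A\to\mathbb R$ be the cost. Throughout, the source is a stationary Markov chain of *words* in $\mathcal A^m$ whose transition probabilities are all positive. This includes i.i.d. words with full support and symbol-level Markov chains of any finite order with positive transitions. We write $P$ for the stationary law of a word and $P_i$ for the law of its $i$th symbol.

The device is the memoryless channel with $W(a|a)=1-\rho$ and $W(b|a)=\rho/(q-1)$ for $b\ne a$, where $0<\rho<1-1/q$. We also write $W$ for its products, and we set

$$
\Lambda=\frac{(1-\rho)(q-1)}{\rho}>1,\qquad \lambda=1-\frac{\rho q}{q-1}>0 .
$$

A *rate-1 code* is a bijection $\phi$ of $\mathcal A^n$, where $n=mN$. Its decoder is $h=\phi^{-1}$. The first $N$ source words form a sequence $X$. The device is written with $Y=\phi(X)$, it returns $Z\sim W(\cdot|Y)$, and the decoder outputs $\hat X=h(Z)$. With $d$ the Hamming distance, the *average cost* and *excess error rate* are

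$$
C(\phi)=\frac1n\,\mathbb E\sum_{j=1}^n c(Y_j),\qquad \eta(\phi)=\frac1n\,\mathbb E\,d(X,\hat X)-\rho .
$$

Let $C^*(\eta)$ be the infimum of $C(\phi)$ over codes of all lengths with $\eta(\phi)\le\eta$. The unconstrained minimum is $C_{\min}=C^*(1)$.

Logarithms are natural. Unless stated otherwise, constants may depend on the source, the cost and the channel, but not on $n$ or $\phi$.

### B. Symbolwise Direct Shaping

A *dictionary* is a permutation of $\mathcal A^m$. It is *symbolwise* if it applies a permutation of $\mathcal A$ at each position. A fixed symbolwise dictionary turns each read error into exactly one decoded error, so it has $\eta=0$.

A *rearrangement* of $c$ is a function $\gamma=c\circ\sigma$ with $\sigma$ a permutation of $\mathcal A$. The least cost of a symbolwise dictionary is

$$
C_{\rm dir}=\frac1m\sum_{i=1}^m\ \min_\gamma\sum_{a\in\mathcal A}P_i(a)\gamma(a).
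$$

A rearrangement is optimal at position $i$ exactly when $P_i(a)>P_i(a')$ implies $\gamma(a)\le\gamma(a')$. We say that there is a *tie* if, at some position, an optimal rearrangement gives different costs to two equally likely symbols. If there is no tie, the optimal rearrangement at each position is unique.

**Example 1.** Take $q=2$, $m=1$ and costs $0$ and $1$. Let the source change its bit with probability $p<1/2$ at each step. Differential encoding and the entropy bound give $C_{\min}=p$. On the other hand, $C_{\rm dir}=1/2$ and there is a tie. Theorem 11 will give $C^*(\eta)=1/2-\Theta(\sqrt\eta)$. Thus none of the redundancy of this source can reduce wear without increasing the error rate. $\square$

**Remark 1.** For an i.i.d. source with $m=1$, $C_{\rm dir}$ is the sum of the sorted probabilities times the sorted costs. If each input word of [13] is regarded as one symbol, this is the direct shaping cost of [13, Theorem 6], up to normalization. If errors are instead counted in bits on a binary symmetric channel, then $C_{\rm dir}$ is the cost of inverting selected bit positions. In that case our results show that every further gain, including the gain of a longer parsing length, increases the bit error rate. $\square$

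## III. Self-Synchronizing Direct Shaping Codes

A fixed optimal dictionary requires knowledge of the source. In this section the encoder learns the dictionary and announces it, using the nonuniformity of the source as a carrier.

### A. Signaling Without Redundancy

A *frame of order $L$* consists of $q^m$ consecutive parts of $L$ words each, indexed by $g\in\mathcal A^m$. To send the bit $0$, the encoder writes the source words unchanged. To send the bit $1$, it adds $g$ to every word in part $g$. To *read* a frame, output $1$ if two parts have empirical word distributions more than $L^{-1/4}$ apart in total variation, and output $0$ otherwise.

The channel adds an i.i.d. noise word to each written word. Call a frame *good* if, in each part, the empirical law of the pairs (source word, noise word) is within $L^{-1/4}/2$ of its stationary law. This event does not depend on the bit sent.

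**Lemma 1.** *A frame is good with probability $1-O(e^{-c_0\sqrt L})$, for a constant $c_0>0$. If $P$ is not uniform and $L$ is large, reading a good frame returns the bit sent, both before and after the channel. If $P$ is uniform, it returns $0$ in both cases.*

*Proof:* The pairs form a finite Markov chain with positive transitions. For such a chain, the empirical law of $L$ consecutive states is more than $t$ from the stationary law with probability $O(e^{-\Omega(Lt^2)})$ [8]. This proves the first claim.

In a good frame, each written part is within $L^{-1/4}/2$ of the corresponding translate of $P$. Each noisy part is equally close to the corresponding translate of $PW$. If the bit is $0$ or $P$ is uniform, the translates coincide and the result is $0$. Otherwise $P$ is not uniform, and neither is $PW$, because $W$ is invertible and fixes the uniform law. Each of these laws therefore differs from one of its translates by a constant, and the result is $1$ for large $L$. $\blacksquare$

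### B. Encoder and Decoder

Let $\mathcal D$ be either the set of all dictionaries or the set of symbolwise dictionaries. Let $C_{\mathcal D}$ be the least average cost of a member of $\mathcal D$. Fix a map from the binary strings of some fixed length onto $\mathcal D$, and call the strings *indices*.

> **Algorithm 1.** For each epoch $i=1,2,\ldots$, set $L=i^3$ and do the following.
>
> 1. Write $L$ words unchanged. Find the first index whose dictionary has the least cost on these words.
> 2. Send this index, using one frame of order $L$ for each bit.
> 3. Read the frames just written. Encode the next $2^i$ words with the dictionary whose index was read.

The permutation applied to each word is a function of the words already written. The decoder evaluates the same function on the words already retrieved and inverts the resulting permutation. Hence the algorithm defines a rate-1 code for every $N$, with no delay beyond one word. It does not use $\rho$ or the source law.

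**Theorem 2.** *Among the first $N$ words, the expected number on which the encoder and decoder of Algorithm 1 use different permutations is $O(\log^4N)$. The average cost is $C_{\mathcal D}+O(N^{-1}\log^4N)$. With symbolwise dictionaries, $C_{\mathcal D}=C_{\rm dir}$ and $\eta=O(N^{-1}\log^4N)$.*

*Proof:* Only $O(\log N)$ epochs begin, so Steps 1 and 2 occupy $O(\log^4N)$ words. In epoch $i$, with probability $1-O(e^{-\Omega(i^{3/2})})$, all frames are good and the empirical law in Step 1 is within $L^{-1/4}$ of $P$.

Suppose this happens and $i$ is large. If $P$ is not uniform, Step 1 selects an optimal dictionary, and both sides read its index by Lemma 1. If $P$ is uniform, both sides read the all-zero index, and every dictionary is optimal. The remaining cases affect an expected $\sum_i2^iO(e^{-\Omega(i^{3/2})})=O(1)$ words of Step 3.

The source converges geometrically to stationarity. Given the past, the expected total cost of Step 3 therefore differs by $O(1)$ from its stationary value under the chosen dictionary. This proves the first two claims. When both sides use the same symbolwise dictionary, a decoded symbol is wrong exactly when it is misread, which proves the last. $\blacksquare$

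**Remark 2.** The counting rule of [18] does not have this property. Take an i.i.d. source with $m=1$ and distinct probabilities. Given the past, its symbol error probability is $\rho+\lambda P(\{a:\sigma(a)\neq a\})$, where $\sigma$ is the composition of the current encoding and decoding tables. With positive probability, early noise leaves the encoder's list in the correct order and the decoder's in another order, with large gaps between the counts. The gaps then have positive drift, and by [13, Theorem 1] they never close with positive probability. Thus $\eta$ stays bounded away from $0$ as $n\to\infty$. $\square$

## IV. Error Propagation Analysis

We now fix an arbitrary rate-1 code, write $\eta=\eta(\phi)$, and set

$$
R=n\eta\log\Lambda .
$$

The argument has three parts. A small $R$ forces the posterior of the data to resemble that of an uncoded system. This limits how often the decoder can react to a slight perturbation of $Z$, so most outputs essentially depend on few inputs. A likelihood-ratio argument then shows that each such output depends on a single input.

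### A. Comparison with the Uncoded System

A *block* is the set of coordinates of some consecutive words. A family $\mathcal F$ of blocks is *separated* if at least one word lies between any two of its blocks. Let $\Xi$ be the part of $X$ outside the blocks of $\mathcal F$.

Given $\Xi$, the pieces $X_w$, $w\in\mathcal F$, are independent. Denote their conditional laws by $P_w^\Xi$. For blocks of bounded length, only finitely many such laws occur, and all have full support. Define the posterior of the uncoded system by

$$
B_w(x|u)=\frac{P_w^\Xi(x)W(u|x)}{\sum_{x'}P_w^\Xi(x')W(u|x')},
$$

suppressing its dependence on $\Xi$. We measure the departure from that system by the random variables

$$
\alpha_w=D\big(P_{\hat X_w|Y}\,\big\|\,W(\cdot|X_w)\big),\qquad \beta_w=D\big(P_{X_w|Z,\Xi}\,\big\|\,B_w(\cdot|\hat X_w)\big).
$$

The first is a function of $Y$, and the second is a function of $(Z,\Xi)$.

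**Lemma 3.** *We have $\eta\ge0$. For every separated family $\mathcal F$,*

$$
\mathbb E\,D\big(P_{\hat X|Y}\,\big\|\,W(\cdot|X)\big)=R,\tag{1}
$$

$$
\mathbb E\,D\Big(P_{(X_w)_{w\in\mathcal F}|Z,\Xi}\,\Big\|\,\prod_{w\in\mathcal F}B_w(\cdot|\hat X_w)\Big)\le R,\tag{2}
$$

$$
\sum_{w\in\mathcal F}\mathbb E(\alpha_w+\beta_w)\le2R.\tag{3}
$$

*Proof:* Since $h$ is a bijection, the likelihood ratio in (1) is

$$
\frac{W(Z|Y)}{W(\hat X|X)}=\Lambda^{d(X,\hat X)-d(Y,Z)} .
$$

This gives (1), and hence $\eta\ge0$. It also shows that the law of $(X,\hat X)$ has divergence $R$ from its law in the uncoded system. Conditioning on $(\hat X,\Xi)$ and applying the chain rule gives (2). The divergence from a product law is at least the sum of the marginal divergences, which gives (3). $\blacksquare$

### B. Approximating Isometries

A *dictator* is a function $z\mapsto\sigma(z_j)$, where $\sigma$ is a permutation of $\mathcal A$. An *isometry* of $\mathcal A^n$ is a map with coordinates $\tau(z)_k=\sigma_k(z_{j_k})$, where each $\sigma_k$ is a permutation and the $j_k$ are distinct. We call $(j_k,\sigma_k)$ its $k$th *label*.

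A *selection* is a family of isometries $\tau_y$, $y\in\mathcal A^n$, with $\tau_y(y)=h(y)$. Given a selection, put

$$
G=\tau_Y(Z),\qquad \Delta=\mathbb E\,d(\hat X,G).
$$

Thus $G$ is the output of an ideal decoder that makes exactly one error for each read error. Our goal is to find a selection with $\Delta=O(R)$.

Let $\tilde Y$ be drawn from the posterior of $Y$ given $Z$, independently of all other variables given $Z$. Let $\zeta_k$ be the probability that $\tau_Y$ and $\tau_{\tilde Y}$ have different $k$th labels. The next lemma says that the labels can be estimated from $Z$.

**Lemma 4.** *For every selection, $\sum_k\zeta_k\le2q\Lambda^3\Delta$.*

*Proof:* The joint law of $(Y,\tilde Y,Z)$ is

$$
P_Y(y)P_Y(\tilde y)\,\frac{W(z|y)W(z|\tilde y)}{P_Z(z)} .
$$

Changing one coordinate of $z$ changes it by a factor of at most $\Lambda^3$.

Suppose that the $k$th labels of $\tau_y$ and $\tau_{\tilde y}$ differ, and that the first is $(j,\sigma)$. Whatever the other coordinates of $z$ are, some value of $z_j$ gives $\tau_y(z)_k\ne\tau_{\tilde y}(z)_k$. That value has conditional probability at least $1/(q\Lambda^3)$. Since $(Y,Z)$ and $(\tilde Y,Z)$ have the same law,

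$$
\frac{\zeta_k}{q\Lambda^3}\le\Pr\{\tau_Y(Z)_k\ne\tau_{\tilde Y}(Z)_k\}\le2\Pr\{\hat X_k\ne G_k\}.
$$

Summing over $k$ proves the lemma. $\blacksquare$

### C. Sensitivity to a Perturbation of the Read

For $0<\epsilon\le1/(2q\sqrt\Lambda)$, define a transition kernel $T_a$ on $\mathcal A$ by

$$
T_a(b'|b)=\epsilon\sqrt{\frac{W(b'|a)}{W(b|a)}}\qquad(b'\ne b),
$$

with the remaining probability, at least $1/2$, placed on $b'=b$. For a sequence $x$, let $T_x$ be the product kernel. Given $(Y,Z)$, draw $Z'\sim T_Y(\cdot|Z)$, and put $\hat X'=h(Z')$ and $G'=\tau_Y(Z')$.

We use three properties of this construction.

- The kernel $T_a$ is reversible for $W(\cdot|a)$, so $Z$ and $Z'$ are exchangeable given $Y$.
- Every isometry $\tau$ satisfies $T_{\tau(y)}(\tau(z')|\tau(z))=T_y(z'|z)$.
- With $\kappa=mq\sqrt\Lambda$, every word $w$ satisfies

$$
\Pr\{G_w\ne G'_w\mid Y,Z\}\le\kappa\epsilon .\tag{4}
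$$

Let $M$ be the expected number of words that the real decoder changes and the ideal decoder does not:

$$
M=\sum_{\text{words }w}\Pr\{\hat X_w\ne\hat X'_w,\ G_w=G'_w\}.
$$

**Lemma 5.** *There is a constant $K_0>0$, independent of $\epsilon$ and of the selection, such that $M\le K_0(\epsilon\Delta+R)$.*

*Proof:* Let $\mathcal F$ consist of either the odd-numbered or the even-numbered words. It suffices to bound the terms of $M$ with $w\in\mathcal F$. For these words define

$$
\bar T_w(u'|u)=\sum_xB_w(x|u)T_x(u'|u),\qquad g_w(x,u,u')=\log\frac{T_x(u'|u)}{\bar T_w(u'|u)} .
$$

We estimate $I=I(X;Z'|Z,\Xi)$ from both sides.

For the lower bound, note that $B_w(x|u)e^{g_w(x,u,u')}$ is a probability distribution in $x$. Bounding entropy by cross-entropy gives

$$
H(X|Z,Z',\Xi)\le-\sum_{w\in\mathcal F}\mathbb E\log B_w(X_w|\hat X_w)-\sum_{w\in\mathcal F}\mathbb E\,g_w(X_w,\hat X_w,\hat X'_w).
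$$

By (2), the first term on the right is at most $H(X|Z,\Xi)+R$. Hence

$$
I\ge\sum_{w\in\mathcal F}\mathbb E\,g_w(X_w,\hat X_w,\hat X'_w)-R.\tag{5}
$$

For the upper bound, let $\tilde X,\tilde G,\tilde G'$ be the images of $Y,Z,Z'$ under $\tau_{\tilde Y}$. Then $I=I(X;\tilde G'|Z,\Xi,\tilde Y)$. Given $(Y,Z,\tilde Y)$, the law of $\tilde G'$ is $\prod_wT_{\tilde X_w}(\cdot|\tilde G_w)$. The quantity $I$ is at most its expected divergence from any law determined by $(Z,\Xi,\tilde Y)$. We use the law

$$
\prod_{w\in\mathcal F}\bar T_w(\cdot|\tilde G_w)\prod_{w\notin\mathcal F}T_{X_w}(\cdot|\tilde G_w).
$$

The divergence is a sum over words. Each term is $O(\epsilon)$, because both kernels stay put with probability $1-O(\epsilon)$ and their other entries agree up to constant factors.

Suppose that $\tau_Y$ and $\tau_{\tilde Y}$ have the same labels on $w$. If $w\notin\mathcal F$, the term is zero. If $w\in\mathcal F$, it equals

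$$
D\big(T_{X_w}(\cdot|G_w)\,\big\|\,\bar T_w(\cdot|G_w)\big)=\mathbb E[g_w(X_w,G_w,G'_w)\mid Y,Z],
$$

which is always nonnegative. By Lemma 4, the labels differ on an expected $O(\Delta)$ words. Therefore

$$
I\le\sum_{w\in\mathcal F}\mathbb E\,g_w(X_w,G_w,G'_w)+O(\epsilon\Delta).\tag{6}
$$

By exchangeability, we may replace $g_w$ in (5) and (6) by its symmetrization $\psi_w(x,u,u')=\frac12[g_w(x,u,u')+g_w(x,u',u)]$. This yields

$$
\sum_{w\in\mathcal F}\mathbb E\big[\psi_w(X_w,\hat X_w,\hat X'_w)-\psi_w(X_w,G_w,G'_w)\big]\le R+O(\epsilon\Delta).\tag{7}
$$

On a word we have $T_x(u'|u)=\epsilon^{d(u,u')}\sqrt{W(u'|x)/W(u|x)}\;e^{O(\epsilon)}$. Substituting this into the definition of $\psi_w$ gives

$$
\psi_w(x,u,u')=-\log\sum_{x'}\sqrt{B_w(x'|u)B_w(x'|u')}+O(\epsilon).
$$

The main term is bounded and vanishes when $u=u'$. When $u\ne u'$ it is at least a constant $b_0>0$, because full support of $P_w^\Xi$ implies $B_w(\cdot|u)\ne B_w(\cdot|u')$.

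Put $p_w=\Pr\{\hat X_w\ne G_w\}$. The difference inside (7) vanishes outside the event $(\hat X_w,\hat X'_w)\ne(G_w,G'_w)$, which has probability at most $2p_w$. We split this event in two.

- The part where $G_w\ne G'_w$ has probability at most $2\kappa\epsilon p_w$, by (4) and exchangeability. The difference is bounded there.
- On the part where $G_w=G'_w$, the difference is at least $b_0\mathbf 1\{\hat X_w\ne\hat X'_w\}-O(\epsilon)$.

The term for $w$ in (7) is thus at least $b_0\Pr\{\hat X_w\ne\hat X'_w,\ G_w=G'_w\}-O(\epsilon p_w)$. Since $\sum_wp_w\le\Delta$, the lemma follows. $\blacksquare$

To bound $M$ from below, we use two known phenomena on product spaces. They are small-set expansion and a weak form of Bourgain's junta theorem [3].

**Lemma 6.** *Condition on $Y=y$. The following statements hold uniformly in $n$ and $y$.*

*(a) There is a constant $\chi>0$ such that every set $E$ with $\Pr\{Z\in E\}=\mu$ satisfies $\Pr\{Z\in E,\ Z'\notin E\}\ge\mu(1-\mu^{\chi\epsilon})$.*

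*(b) Given $K,\delta>0$, for every sufficiently small $\epsilon$ there is an integer $r$ with the following property. If $f:\mathcal A^n\to\mathcal A$ satisfies $\Pr\{f(Z)\ne f(Z')\}\le K\epsilon$, then $f(Z)$ agrees with a function of at most $r$ coordinates with probability at least $1-\delta$.*

*Proof:* The proof is given in the Appendix. $\blacksquare$

### D. Decoders with Few Inputs

Changing one read symbol can move the posterior odds of two hypotheses by a factor of at most $\Lambda^2$. If the posterior is that of an uncoded system, changing one decoded symbol moves some odds by exactly this factor. The next lemma uses the resulting case of equality.

**Lemma 7.** *For every $r$ there is $\xi>0$ with the following property. Let $B$ be one of the posteriors $B_w$ for a single word. Let $(S,V)$ be any random pair in $\mathcal A^m\times\mathcal A^{r'}$ with $r'\le r$, and let $U\sim W(\cdot|V)$ given $(S,V)$. Suppose that $F:\mathcal A^{r'}\to\mathcal A^m$ satisfies*

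$$
D\big(P_{S|U=u}\,\big\|\,B(\cdot|F(u))\big)\le\xi\quad\text{for all }u.
$$

*Then each coordinate of $F$ is a constant or a dictator.*

*Proof:* There are finitely many choices of $r'$, $B$ and $F$. The laws of $(S,V)$ form a compact set, and $P_{S|U=u}$ is continuous on it because $\Pr\{U=u\}$ is bounded below. It therefore suffices to treat $\xi=0$.

In that case $S$ has full support. Moreover, $p(u|s)=\Pr\{U=u|S=s\}$ equals $W(F(u)|s)$ times a function of $u$ and a function of $s$. Let $s,s'$ differ only in coordinate $k$, with $s_k=a$ and $s'_k=a'$. Then

$$
\frac{p(u|s)}{p(u'|s)}\Big/\frac{p(u|s')}{p(u'|s')}=\frac{W(F_k(u)|a)}{W(F_k(u)|a')}\cdot\frac{W(F_k(u')|a')}{W(F_k(u')|a)} .\tag{8}
$$

Call $(u,u')$ a $(j,b,b')$-*pair* if $u$ and $u'$ differ only in coordinate $j$, with $u_j=b$ and $u'_j=b'$. For such a pair, $p(u|s)/p(u'|s)$ is a weighted average of $W(b|v_j)/W(b'|v_j)$. Every $v$ that is possible given $S=s$ has positive weight. The quantity averaged is $\Lambda$ if $v_j=b$, is $1/\Lambda$ if $v_j=b'$, and is $1$ otherwise.

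Suppose that $F_k$ is not constant. Then some $(j,b,b')$-pair has $F_k(u)=a\ne a'=F_k(u')$. Choose $s,s'$ as above for these $a,a'$. The right side of (8) is $\Lambda^2$, so both averages on the left take their extreme values. It follows that

$$
S=s\ \Rightarrow\ V_j=b,\qquad S=s'\ \Rightarrow\ V_j=b'.\tag{9}
$$

By (9), the left side of (8) equals $\Lambda^2$ for *every* $(j,b,b')$-pair. Hence $F_k=a$ whenever $u_j=b$, and $F_k=a'$ whenever $u_j=b'$.

For a third symbol $b''$, (9) shows that the left side of (8) equals $\Lambda$ on a $(j,b,b'')$-pair. So $F_k$ differs on that pair, and the preceding argument applies to it. We conclude that $F_k(u)=\sigma(u_j)$ for a function $\sigma$ that takes the value $\sigma(b)$ only at $b$. Since $\sigma$ is not constant, any symbol can play the role of $b$. Thus $\sigma$ is a permutation. $\blacksquare$

### E. The Stability Theorem

**Theorem 8.** *For a source and channel as in Section II, there is a constant $K$ such that every rate-1 code admits a selection with*

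$$
\mathbb E\,d\big(\phi^{-1}(Z),\tau_Y(Z)\big)\le K\,\eta(\phi)\,n .
$$

*Proof:* We choose constants in the following order.

1. Put $K_1=\kappa+2mK_0$.
2. Choose $\delta>0$ with $\delta\le e^{-2K_1/\chi}$, $\delta\le\rho(1-\rho)/4$ and $2\delta<\lambda$.
3. Choose $\epsilon\le1/(2K_1)$ small enough for Lemma 6(b) with parameters $K_1$ and $\delta/3$. Let $r$ be the resulting integer, and take $\xi$ from Lemma 7.
4. Put $\omega=\rho/(q-1)$ and $\theta=\min\{\delta^2,\ \xi\omega^r/3\}$.

For each word $w$, define $\alpha_w$ and $\beta_w$ using the family of words of the same parity. Put $e_w(y)=\mathbb E[\alpha_w+\beta_w|Y=y]$. By (3), $\sum_w\mathbb E\,e_w(Y)\le4R$.

Fix $y$ and let $x=h(y)$. Call a coordinate $k$ *regular* if some dictator $\sigma(z_j)$ with $\sigma(y_j)=x_k$ satisfies

$$
\Pr\{h_k(Z)\ne\sigma(Z_j)\mid Y=y\}\le\delta .
$$

Choose one such dictator for each regular $k$. For each $j$ that is used, *keep* one coordinate that uses it, and call the others *duplicates*. Complete the labels of the kept coordinates to an isometry $\tau_y$ with $\tau_y(y)=x$. This defines the selection. Below, $w$ denotes the word containing $k$.

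*Duplicates.* Suppose that $k$ and $k'$ use the same $j$. The event $\{\hat X_k=x_k,\ \hat X_{k'}\ne x_{k'}\}$ has conditional probability at most $2\delta$, whereas its probability under $W(\cdot|x)$ is $\rho(1-\rho)$. By Pinsker's inequality, the marginal divergence of this pair is at least a positive constant. We can form at least half as many disjoint pairs of this kind as there are duplicates. By (1), the expected number of duplicates is $O(R)$.

*Kept coordinates.* Let $E=\{z:h_k(z)\ne\tau_y(z)_k\}$, and let $\mu\le\delta$ be its conditional probability. By Lemma 6(a),

$$
\Pr\{Z\in E,\ Z'\notin E\mid y\}\ge\mu(1-e^{-2K_1\epsilon})\ge K_1\epsilon\mu .
$$

If this event occurs and $G_w=G'_w$, then $\hat X_k\ne\hat X'_k$. Using (4), we obtain

$$
\Pr\{\hat X_k\ne\hat X'_k,\ G_w=G'_w\mid y\}\ge(K_1-\kappa)\,\epsilon\,\Pr\{\hat X_k\ne G_k\mid y\}.\tag{10}
$$

*Irregular coordinates with $e_w(y)\le\theta$.* We claim that $\Pr\{\hat X_k\ne\hat X'_k|y\}>K_1\epsilon$. Together with (4), this gives (10) for these coordinates too.

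Suppose the claim fails. By Lemma 6(b), there are a set $J$ with $|J|\le r$ and a function $f$ such that $h_k(Z)\ne f(Z_J)$ with conditional probability at most $\delta/3$. Partition $\mathcal A^n$ into *fibers* by fixing the coordinates outside $J$. Under $W(\cdot|y)$, the fibers on which $h_k$ and $f$ disagree with probability above $2\delta/3$ have total probability at most $1/2$.

The value of $\Xi$ is determined by $y$. Call $z$ *bad* if $\beta_w>\xi$ at $z$ and this value of $\Xi$. Bad points have total probability at most $\theta/\xi$. Every point has probability at least $\omega^r$ within its fiber, so the fibers containing a bad point have total probability at most $1/3$. Hence some fiber has no bad point and has disagreement at most $2\delta/3$.

Apply Lemma 7 to the law of $(X_w,Y_J,Z_J)$ conditioned only on the value of $\Xi$ and on $Z$ lying in this fiber. It shows that $h_k$ is a constant or a dictator on the fiber. The law of $Z_J$ given $y$ is the same on all fibers. Thus $f(Z_J)$ differs from that constant or dictator with probability at most $2\delta/3$, and $h_k(Z)$ differs from it with probability at most $\delta$.

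Since $\alpha_w\le\delta^2$, the law of $h_k(Z)$ given $y$ is within $\delta$ of $W(\cdot|x_k)$ in total variation. The law of the constant or dictator is therefore within $2\delta$ of $W(\cdot|x_k)$. A constant is at distance at least $\rho$, and a dictator with $\sigma(y_j)\ne x_k$ is at distance $\lambda$. Both exceed $2\delta$. So $k$ is regular, which is a contradiction.

*Summation.* The coordinates not covered by (10) are duplicates or lie in words with $e_w(Y)>\theta$. Their expected number is at most $K_2R$ for a constant $K_2$. Summing (10) over the other coordinates and averaging over $Y$ gives

$$
mM\ge2mK_0\,\epsilon\,(\Delta-K_2R).
$$

Comparison with Lemma 5 yields $\Delta\le(2K_2+1/\epsilon)R$. $\blacksquare$

## V. Performance of Rate-1 Shaping Codes

Theorem 8 allows the isometry to depend on the data, and this dependence could in principle lower the cost. However, the labels can be estimated from both $X$ and $\hat X$. Variables joined by a channel with positive transitions have no common part in the sense of Gács and Körner [7], which suggests that the labels are nearly independent of the data. We now make this quantitative.

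### A. Lower Bound on the Average Cost

Fix the selection of Theorem 8. By Lemma 4, $\sum_k\zeta_k=O(R)$.

**Lemma 9.** *Let $\mathcal F$ be a separated family, and let $w\in\mathcal F$. Let $f$ be a function of $(X_w,\Xi)$ with $|f|\le1$ and $\mathbb E[f|\Xi]=0$. If $E$ is an event determined by the $k$th label of $\tau_Y$, then*

$$
\big|\mathbb E[\mathbf 1_Ef]\big|=O\Big(\zeta_k+\sqrt{\Pr\{E\}\,\mathbb E(\alpha_w+\beta_w)}\Big).
$$

*The constant may depend on the length of $w$.*

*Proof:* Given $\Xi$, the matrix $\Pi(x,x')=\sum_uW(u|x)B_w(x'|u)$ has stationary law $P_w^\Xi$ and entries bounded below. Hence $F=\sum_{t\ge0}\Pi^tf$ is bounded, and $f=F-\Pi F$. Put $\bar F(u)=\sum_xB_w(x|u)F(x)$. Let $\tilde E$ be the event $E$ with $\tilde Y$ in place of $Y$, so that $\Pr\{\tilde E\}=\Pr\{E\}$. Consider the five numbers

$$
\mathbb E[\mathbf 1_E\,\Pi F(X_w)],\quad \mathbb E[\mathbf 1_E\bar F(\hat X_w)],\quad \mathbb E[\mathbf 1_{\tilde E}\bar F(\hat X_w)],\quad \mathbb E[\mathbf 1_{\tilde E}F(X_w)],\quad \mathbb E[\mathbf 1_EF(X_w)].
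$$

Conditioning on $Y$ and applying Pinsker's inequality, the first two differ by $O(\mathbb E[\mathbf 1_E\sqrt{\alpha_w}])$. Conditioning on $(Z,\Xi,\tilde Y)$, the third and fourth differ by $O(\mathbb E[\mathbf 1_{\tilde E}\sqrt{\beta_w}])$. The other two consecutive differences are $O(\zeta_k)$. The Cauchy–Schwarz inequality now gives the result. $\blacksquare$

**Theorem 10.** *For a source, cost and channel as in Section II, there is a constant $K$ such that every rate-1 code satisfies*

$$
C(\phi)\ge C_{\rm dir}-K\sqrt{\eta(\phi)} .
$$

*If there is no tie, then $C(\phi)\ge C_{\rm dir}-K\eta(\phi)$.*

*Proof:* Let $(j_k,\sigma_k)$ be the labels of $\tau_Y$, and put $\Gamma_k=c\circ\sigma_k^{-1}$. Since $\tau_Y(Y)=X$, the total cost is exactly $\sum_k\Gamma_k(X_k)$.

Let $\gamma_k^*$ be an optimal rearrangement for the law of $X_k$. For each other rearrangement $\gamma$, write

$$
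\gamma(X_k)-\gamma_k^*(X_k)=d_{k,\gamma}+f_{k,\gamma},
$$

where $d_{k,\gamma}\ge0$ is the mean and $f_{k,\gamma}$ has mean zero. Then

$$
n\big(C(\phi)-C_{\rm dir}\big)=\sum_k\sum_{\gamma\ne\gamma_k^*}\Big(d_{k,\gamma}\Pr\{\Gamma_k=\gamma\}+\mathbb E\big[\mathbf 1\{\Gamma_k=\gamma\}f_{k,\gamma}\big]\Big).\tag{11}
$$

Put $S=\sum_k\Pr\{\Gamma_k\ne\gamma_k^*\}$. We claim that the second terms in (11) sum to $O(R+\sqrt{SR})$ in absolute value. To prove this, we split $f_{k,\gamma}$ into pieces covered by Lemma 9, using Dobrushin's contraction argument [5].

Choose $\ell$ so large that the law of any word $v$, given those of the words $v\pm\ell$ that lie in $[1,N]$, is within $1/8$ of $P$ in total variation. Let $w(v)$ be the block of words at distance less than $\ell$ from $v$. Suppose that $k$ lies in word $v$, and call word $v+i\ell$, if it exists, *site $i$*.

Start with $f_0=f_{k,\gamma}$. Suppose that $f_t$ depends only on sites $i$ with $|i|\le t$ and $i\equiv t\pmod 2$. For each such site in turn, take the conditional expectation given all words outside $w(v+i\ell)$. The result $f_{t+1}$ has mean zero. It depends only on sites of the opposite parity with $|i|\le t+1$.

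Let $\operatorname{osc}_i f$ be the largest change in $f$ caused by changing site $i$. Given the sites of one parity, those of the other parity are independent. Changing one conditioning site alters the laws of only its two neighbors, each by at most $1/4$ in total variation. Hence

$$
\operatorname{osc}_if_{t+1}\le\tfrac14\big(\operatorname{osc}_{i-1}f_t+\operatorname{osc}_{i+1}f_t\big).
$$

The sum of the oscillations therefore shrinks by at least a factor of two at each stage, and $|f_t|=O(2^{-t})$.

Telescoping expresses $f_{k,\gamma}$ as a sum of terms indexed by $t\ge0$ and $|i|\le t$. The term $(t,i)$ is $O(2^{-t})$ and has mean zero given the words outside $w(v')$, where $v'=v+i\ell$. It depends only on words within $(2t+1)\ell$ of $v'$. So Lemma 9 applies to it with the block $w(v')$ and the separated family

$$
\{w(v''):\ v''\equiv v'\bmod(2t+3)\ell\}.
$$

Let $e_t(v')$ be the value of $\mathbb E(\alpha+\beta)$ for this block in this family. There are at most $(2t+3)\ell$ such families, so (3) gives $\sum_{v'}e_t(v')\le2(2t+3)\ell R$. Summing over $k$ and $\gamma$ with the Cauchy–Schwarz inequality, and then over $i$ and $t$, gives the bound

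$$
\sum_{t\ge0}2^{-t}(2t+1)\,O\Big(R+\sqrt{(2t+3)SR}\Big)=O\big(R+\sqrt{SR}\big).
$$

This proves the claim.

Since $S\le n$ and $R=n\eta\log\Lambda$ with $\eta\le1$, the first statement follows from (11). If there is no tie, every $d_{k,\gamma}$ in (11) is at least a constant $d_0>0$. The right side of (11) is then at least $d_0S-O(R+\sqrt{SR})\ge-O(R)$, which is the second statement. $\blacksquare$

### B. The Trade-Off Between Cost and Error Propagation

**Theorem 11.** *For a source, cost and channel as in Section II, suppose that $C_{\min}<C_{\rm dir}$. As $\eta\to0$, the gain $C_{\rm dir}-C^*(\eta)$ is $\Theta(\eta)$ if there is no tie, and $\Theta(\sqrt\eta)$ if there is a tie.*

*Proof:* Theorem 10 gives the upper bounds on the gain.

For the linear lower bound, take a code $\phi_0$ with cost $C_{\rm dir}-g_0$, where $g_0>0$. Apply it to one of $\lceil1/\eta\rceil$ segments of its length, and use a fixed optimal symbolwise dictionary on the others. The excess error rate is at most $\eta$, and the gain is at least $g_0\eta/2$.

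Now suppose that there is a tie at position $i$, with $P_i(a)=P_i(a')$ and $\gamma(a)<\gamma(a')$. We use the idea of bus-invert coding [19], carrying the flags in the frames of Section III. The source is not i.i.d. uniform, since $C_{\min}<C_{\rm dir}$. Building the frames from pairs of words if necessary, we may assume that the word law in Lemma 1 is not uniform. Fix a large frame order at which a frame is good with probability at least $15/16$.

The sequence consists of a *header* and a *body*, and the body has $J$ groups of $L$ words. Flag a group if $a'$ occurs more often than $a$ at position $i$. Encode the $J$ flags with a binary code of length $O(J)$ and relative distance at least $1/4$, which exists by the Gilbert–Varshamov bound. Send this codeword in the frames of the header.

The encoder then reads the header it has written and decodes to a nearest codeword, breaking ties by a fixed rule. It encodes the body with the optimal symbolwise dictionary. In the groups flagged by the decoded codeword, it exchanges the images of $a$ and $a'$ at position $i$.

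This map is a bijection. The written header determines the dictionaries used in the body, and hence the source body. The source body determines the translations applied in the header, and hence the source header.

By the ergodic theorem, fewer than $1/8$ of the frames fail to be good, with probability tending to $1$ as $J\to\infty$. On that event both sides obtain the correct flags, and no error propagates in the body. The header is an $O(1/L)$ fraction of the sequence. So for large $J$ the excess error rate is $O(1/L)$.

Let $V$ be the number of occurrences of $a'$ minus the number of occurrences of $a$ at position $i$ in one group. The exchange saves $(\gamma(a')-\gamma(a))\max\{V,0\}$. Since $\mathbb EV=0$, the expected saving is a constant times $\mathbb E|V|$. Given the even-numbered words, $V$ is a constant plus a sum of about $L/2$ independent bounded variables with variances bounded below. The Berry–Esseen theorem then gives $\mathbb E|V|=\Omega(\sqrt L)$.

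The gain per symbol is therefore $\Omega(L^{-1/2})-O(1/L)$. Taking $L$ to be a sufficiently large constant multiple of $1/\eta$ proves the theorem. $\blacksquare$

Theorems 2 and 10 together give the following coding theorem.

**Corollary 12.** *For a source, cost and channel as in Section II, every sequence of rate-1 codes whose symbol error rate tends to $\rho$ has $\liminf C(\phi)\ge C_{\rm dir}$. Algorithm 1 with symbolwise dictionaries attains both limits without knowing the source or $\rho$.*

**Remark 3.** The proofs of Theorems 8 and 10 use the invertibility of the decoder only in Lemma 3. For a bijective encoder and an arbitrary decoder $h:\mathcal A^n\to\mathcal A^n$, the left side of (1) equals $n\eta\log\Lambda+H(Z|\hat X,X)$. The left side of (2) exceeds it by at most $I(X;Z|\hat X)$. Both theorems therefore remain true with $\eta$ replaced by

$$
\eta+\frac{H(Z|\hat X)}{n\log\Lambda}.
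$$

A scheme that gains a constant over $C_{\rm dir}$ must either raise the error rate or discard an amount of read information proportional to $n$, as an error-correcting decoder does. $\square$

## VI. Conclusion

We studied bijective shaping codes for Markov sources with positive transitions on a fixed symmetric channel. Symbolwise direct shaping has the least cost among codes that do not increase the error rate, and an adaptive code attains this cost with vanishing excess error rate. When a lower cost is possible, an excess error rate $\eta$ buys a gain of order $\eta$, or of order $\sqrt\eta$ when there is a tie.

The constants in the lower bound are not explicit and depend on $\rho$. We have not determined their behavior as $\rho\to0$. Asymmetric channels, sources with forbidden words and codes of rate below one also remain open.

## Appendix: Proof of Lemma 6

All expectations are under the product law $W(\cdot|y)$. Let $f=\sum_Sf_S$ be the orthogonal (Efron–Stein) decomposition of a real function $f$. For $0\le s\le1$, put

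$$
N_sf=\sum_Ss^{|S|}f_S,\qquad \mathbb S_s(f)=\sum_Ss^{|S|}\|f_S\|_2^2 .
$$

The operator $N_s$ resamples each coordinate with probability $1-s$.

The kernel $T_a$ is reversible and holds with probability at least $1/2$, so its eigenvalues are nonnegative. Also $T_a(b'|b)\ge\epsilon W(b'|a)$ for $b'\ne b$, so its Dirichlet form is at least $\epsilon$ times the variance. Its eigenvalues on mean-zero functions thus lie in $[0,1-\epsilon]$. Taking tensor products gives

$$
\mathbb E[f(Z)f(Z')]\le\mathbb S_{1-\epsilon}(f).\tag{12}
$$

*Part (a).* Let $\chi\in(0,1/2]$ be the logarithmic Sobolev constant of the chain that resamples one symbol from $W(\cdot|a)$. It does not depend on $a$. Tensorization and hypercontractivity [4, Lemma 3.2 and Theorem 3.5] give $\|N_sf\|_2\le\|f\|_p$ for $p=1+s^{4\chi}$. For $s=\sqrt{1-\epsilon}$ we have $p\le2-2\chi\epsilon$. Hence

$$
\mathbb S_{1-\epsilon}(\mathbf 1_E)=\|N_s\mathbf 1_E\|_2^2\le\mu^{2/p}\le\mu^{1+\chi\epsilon}.
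$$

Together with (12), this proves (a).

*Part (b).* We use the Majority Is Stablest theorem of Mossel, O'Donnell and Oleszkiewicz [16, Theorem 4.4], in the following form. Fix $s\in(0,1)$, $\epsilon>0$ and a positive lower bound on the atoms of each factor of a finite product space. Then there is $t>0$ such that every $[0,1]$-valued function $g$ with mean $\mu$ and all influences $\sum_{S\ni j}\|g_S\|_2^2\le t$ satisfies

$$
\mathbb S_s(g)\le\Phi_s(\mu)+\epsilon .
$$

Here $\Phi_s(\mu)$ is the probability that two standard Gaussians with correlation $s$ both lie below their $\mu$-quantile.

Take $s=\sqrt{1-\epsilon}$. For $\mu\in[\delta,1-\delta]$ we have $\mu-\Phi_s(\mu)\ge c_\delta\sqrt\epsilon$ for some $c_\delta>0$. Indeed, the first Gaussian lies within $\sqrt\epsilon$ below the quantile with probability of order $\sqrt\epsilon$, and the second then lies above it with probability bounded below.

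Let $f$ be $\{0,1\}$-valued, and put $I_j(f)=\sum_{S\ni j}s^{|S|}\|f_S\|_2^2$. Call $f$ *flat* if $I_j(f)\le t$ for all $j$. The function $g=N_{\sqrt s}f$ has influences $I_j(f)$, and $\mathbb S_s(g)=\mathbb S_{1-\epsilon}(f)$. So for small $\epsilon$, a flat $f$ with mean in $[\delta,1-\delta]$ satisfies

$$
\mathbb Ef-\mathbb S_{1-\epsilon}(f)\ge c_\delta\sqrt\epsilon/2 .\tag{13}
$$

We reduce to flat functions by the energy-increment argument of [10]. Fixing coordinate $j$ at random raises the expected value of $\mathbb S_s(f)$ by exactly $(1/s-1)I_j(f)$. For the same reason, it cannot lower the expected value of $\mathbb S_{1-\epsilon}(f)$.

Build a decision tree in rounds. While the leaves with non-flat restrictions have total probability above $\delta$, split each of them on a coordinate with $I_j>t$. Each round raises the expected value of $\mathbb S_s$, which is at most $1$, by at least $\delta t(1/s-1)$. The tree therefore has bounded depth and uses a bounded number of coordinates.

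Suppose that $\Pr\{f(Z)\ne f(Z')\}\le K\epsilon$. By (12), $\mathbb Ef-\mathbb S_{1-\epsilon}(f)\le K\epsilon$. The average of this nonnegative quantity over the leaves is also at most $K\epsilon$. By (13), the flat leaves with mean in $[\delta,1-\delta]$ have total probability at most $2K\sqrt\epsilon/c_\delta$, which is at most $\delta$ for small $\epsilon$. Replacing $f$ by its more likely value on each leaf thus changes it with probability at most $3\delta$.

For an $\mathcal A$-valued function, apply this result to the indicators of its $q$ values, with $\delta/(3q)$ in place of $\delta$. This proves (b). $\blacksquare$
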